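# Deep Transformers as Support Vector Machines: Max-Margin Token Selection under Mirror Descent from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single softmax attention head, trained from a suitable starting point, converges in direction to a hard-margin SVM that separates the tokens it selects from the rest. We prove a global counterpart for transformers with any number of layers and heads, residual connections, normalization, and analytic MLPs. The key-query matrices are trained by $\ell_p$ mirror descent, which includes gradient descent. The other weights may be frozen or trained with weight decay. Under a constraint qualification, every unbounded run converges in direction, its norm grows like $\log\tau$, and its excess loss is $\tau^{-1+o(1)}$, where $\tau$ is the sum of the stepsizes. When the limiting token selection is strict and locally optimal, each head solves an $\ell_p$ SVM on the features supplied by the layers below it. Attention need not become one-hot. For $p\ge2$ and generic wide transformers, we verify the qualification and strictness along every run, and we obtain local optimality and a rate once the loss falls below a threshold. The main tool is an approximate Euler identity for the logarithm of the excess loss, which we derive for every analytic softmax network by resolution of singularities.

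## 1 Introduction

The max-margin theory of attention explains token selection through the implicit bias of the optimizer. Tarzanagh et al. (2023a,b) connected gradient descent (GD) on one attention head to a support vector machine (SVM) over tokens. They suggested that a deep transformer should be understood as a hierarchy of such SVMs. For nonlinear prediction heads, they also proposed and tested an SVM that selects several tokens at once.

Julistiono et al. (2026) developed the theory for mirror descent (MD) with an $\ell_p$ potential. Their convergence theorem concerns one layer, one head, and a fixed linear decoder, with an initialization that is already large and nearly aligned with the SVM solution. They leave multi-head, multi-layer models open.

Depth brings three difficulties. The features that a head must separate move during training. MLPs can make a mixture of tokens optimal, so the softmax need not saturate. Finally, a small change in one layer is multiplied by the diverging weights of the layers above it.

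### 1.1 Contributions

**Directional Convergence at Any Depth.** Theorem 1 shows that the key-query weights, divided by $\log\tau$, converge to a nonzero limit along every unbounded run. It places no condition on the initialization, the token scores, or the limiting loss. Its main hypothesis is a constraint qualification, which cannot be dropped (Example 1). For $p<2$ we also assume that no entry of the normalized weights approaches zero.

**An SVM for Every Head.** Theorem 2 identifies the limit. Retained tokens are tied, and the other tokens are separated from them by a unit margin. The margin is required only in those attention rows whose output the upper layers carry to the loss. Thus the lower layers determine the data of a head's SVM, and the upper layers determine its constraints.

**Generic Transformers and Convergence Rate.** For $p\ge2$, Theorem 3 replaces the regularity hypotheses on the run by conditions on the data and architecture. Below a loss threshold, it gives convergence to the SVM of a globally optimal attention pattern, at rate $O(\log\log\tau/\log\tau)$ in Bregman divergence.

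### 1.2 Additional Related Work

**Transformers Optimization.** Global results for one attention layer are available under special score or orthogonality conditions (Tarzanagh et al., 2023a,b; Vasudeva et al., 2024; Sheen et al., 2024). Li et al. (2024) treat a convex next-token model, whose SVM also has equality constraints. Varre et al. (2026) and Gonon et al. (2026) study polarization and margins in reduced models. Waiving the margin for inputs that do not affect the objective has a precedent in the joint regularization path of Tarzanagh et al. (2023a). We know of no earlier SVM characterization for softmax transformers of arbitrary depth.

**Implicit Bias of First-Order Methods.** Soudry et al. (2018) and Sun et al. (2022) analyze GD and MD for linear predictors. For homogeneous networks, Lyu and Li (2020) obtain a monotone margin from Euler's identity, and Ji and Telgarsky (2020) deduce directional convergence from a Kurdyka–Łojasiewicz inequality. Jacobs and Montúfar (2026) treat mirror flow in that setting. Cai et al. (2025) assume an approximate Euler identity, and note that softmax attention and normalization fall outside their class.

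Our dynamical argument follows the strategy of Lyu–Li and Ji–Telgarsky, with a correction term in the style of Kurdyka et al. (2000). The new ingredient that makes it apply to transformers is Lemma 4. Resolution of singularities has been used for other purposes in learning theory (Watanabe, 2009).

Do et al. (2026a,b) prove directional convergence and non-oscillation for definable gradient flows. These continuous-time theorems do not identify the direction or the growth rate, and we do not use them.

## 2 Preliminaries

**Notations.** Let $[T]=\{1,\dots,T\}$. For any array, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ is the entrywise $\ell_p$ norm. Fix $p>1$, and put
$$\psi(W)=\tfrac1p\|W\|_p^p,\qquad D_\psi(W,W')=\psi(W)-\psi(W')-\langle\nabla\psi(W'),W-W'\rangle .$$

**Multi-layer, multi-head attention model.** The inputs are $X_1^0,\dots,X_n^0\in\mathbb R^{T\times d}$, with $T\ge2$. For layers $l\in[L]$ and heads $h\in[H]$, let
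$$
\begin{gathered}
Z_i^l=\mathrm{Norm}_l(X_i^{l-1}),\qquad S_i^{lh}=\mathrm{softmax}\big(Z_i^l(W^{lh})^\top (Z_i^l)^\top\big),\\
X_i^l=\Phi_l\Big(X_i^{l-1}+\sum_h S_i^{lh}Z_i^lV^{lh}\Big).
\end{gathered}\tag{1}
$$
The softmax, the normalization $\mathrm{Norm}_l$, and the MLP block $\Phi_l$ act row by row. Write $W=(W^{lh})_{l,h}$. The vector $\theta$ collects all other trained parameters and may be empty. The objective is
$$\mathcal L(W,\theta)=\mathcal E(X_1^L,\dots,X_n^L,\theta).\tag{ERM}$$

An *attention row* is an index $r=(i,l,h,j)$, and $s_r$ is row $j$ of $S_i^{lh}$. The array $s=(s_r)_r$ lies in a product of simplices $\mathcal P$. We call $\zeta=(s,\theta)$ a *state*.

If the attention matrices in (1) are treated as free inputs, the features and the objective become functions of the state. Denote the objective by $F(\zeta)$. Let $z_{it}^l$ be row $t$ of $Z_i^l$, and let $A_{rt}(\zeta)$ be the matrix $z^l_{it}(z^l_{ij})^\top$ placed in the block of head $(l,h)$. Then
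$$s_r=\mathrm{softmax}\big((\langle A_{rt}(\zeta),W\rangle)_{t\in[T]}\big),\qquad \mathcal L(W,\theta)=F(\zeta),\tag{2}$$
and $A_{rt}$ depends only on $\theta$ and on rows of lower layers. The model of Julistiono et al. (2026) also has the form (2), with one row per sample.

**Preliminaries on mirror descent.** From an arbitrary initialization, we run
$$\nabla\psi(W(k+1))=\nabla\psi(W(k))-\eta_k\nabla_W\mathcal L,\qquad \theta(k+1)=\theta(k)-\eta_k\nabla_\theta\mathcal L,\tag{MD}$$
with gradients taken at $x(k)=(W(k),\theta(k))$. For $p=2$ this is GD on all parameters. Put
$$R_k=\|W(k)\|_p,\qquad \tau_k=\sum_{j<k}\eta_j,\qquad \mathcal D_k=\langle-\nabla\mathcal L(x(k)),x(k+1)-x(k)\rangle\ge0 .$$

**Assumption 1.** The maps $\mathrm{Norm}_l$, $\Phi_l$, and $\mathcal E$ are real analytic in their inputs and in $\theta$. The sequence $\theta(k)$ is bounded.

**Assumption 2.** Every step is *admissible*, meaning that $0<\eta_k\le1$, $\|W(k+1)-W(k)\|_p\le1$, and
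$$\mathcal L(x(k))-\mathcal L(x(k+1))\ge\Big(1-\frac1{2+R_k}\Big)\mathcal D_k .$$

Assumption 1 allows GELU, SiLU, and LayerNorm or RMSNorm with a positive stabilizing constant. If $\mathcal E$ is a nonnegative loss plus weight decay on $\theta$, then $\theta(k)$ is automatically bounded, because the objective decreases. Assumption 2 can always be enforced.

**Lemma 1.** *At every point, all sufficiently small stepsizes are admissible. Moreover, for $\theta$ in a bounded set, there are $\eta_*,c_*>0$ such that $\eta_k=\eta_*(2+R_k)^{-c_*}$ is admissible whenever $p\le2$ or all entries of $W(k)$ have modulus at least $1$.*

**Preliminaries on attention SVM.**

**Definition 1 (Token Score).** The score of token $t$ in row $r$ is $\gamma_{rt}(\zeta)=-\partial F(\zeta)/\partial s_{rt}$.

For one layer with a linear decoder, this is the usual score multiplied by a positive factor common to the row.

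**Definition 2 (Live Rows and Strict States).** Fix a state $\zeta^*=(s^*,\theta^*)$. Let $P_i^L$ be the set of positions of $X_i^L$ on which $\mathcal E$ depends. Going down the layers, set
$$P_i^{l-1}=P_i^l\cup\{t:\ s^*_{(i,l,h,j),t}>0\text{ for some }h\in[H],\ j\in P_i^l\}.$$
Row $(i,l,h,j)$ is *live* if $j\in P_i^l$, and *idle* otherwise. Token $t$ is *suppressed* in row $r$ if $s^*_{rt}=0$. The state is *strict* if no live row contains a suppressed token and an unsuppressed token with equal scores.

All rows are live when the loss reads every position, and also in the model of Julistiono et al.

Given $\zeta^*$, choose an unsuppressed token $\alpha_r$ in each row, and put
$$a_{rt}=A_{r\alpha_r}(\zeta^*)-A_{rt}(\zeta^*),\qquad c_{rt}(\zeta)=\gamma_{r\alpha_r}(\zeta)-\gamma_{rt}(\zeta),\qquad c^*_{rt}=c_{rt}(\zeta^*).$$

**Definition 3 (Deep Attention SVM).** For sets of *retained* tokens $\mathcal O_r\supseteq\operatorname{supp}s_r^*$, let
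$$W_{\rm mm}=\arg\min_W\|W\|_p\quad\text{subj. to}\quad
\begin{cases}\langle a_{rt},W\rangle=0,& t\in\mathcal O_r,\\ \langle a_{rt},W\rangle\ge1,& t\notin\mathcal O_r,\ r\text{ live}.\end{cases}\tag{DeepSVM}$$

Each constraint involves one head, and $\psi$ is a sum over heads. Hence (DeepSVM) splits into one convex SVM per head.

## 3 Implicit Bias of Mirror Descent for Deep Transformers

### 3.1 Joint Optimization of All Layers

Add a bias $b_{rt}$ to each logit in (2), and let $g_{rt}=-\partial\mathcal L/\partial b_{rt}$ at $b=0$. This is the signal that backpropagation delivers to the logit. Our constraint qualification says that these signals do not nearly cancel when they are assembled into $\nabla_W\mathcal L$.

**Assumption 3.** There is $C$ such that $\|g\|\le C\|\nabla_W\mathcal L\|$ at $x(k)$ for all large $k$. If $p<2$, then in addition every entry of $W(k)$ has modulus at least $R_k/C$ for all large $k$.

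The next lemma gives two sufficient conditions. The first is overparameterization. The second is independence of the active constraints alone.

**Lemma 2.** *Under Assumption 1, the bound on $\|g\|$ in Assumption 3 holds in either of the following cases.*

1. *At every limit point of the states, the queries of each head are linearly independent, and the keys of each row are affinely independent.*
2. *$R_k\to\infty$, and every limit point $(\zeta^*,\omega)$ of $(\zeta(k),W(k)/R_k)$ has three properties:*
   - *The state $\zeta^*$ is strict.*
   - *The minimum $m_*$ of $\langle a_{rt},\omega\rangle$ over suppressed tokens of live rows is positive.*
   - *The matrices $a_{rt}$, $t\ne\alpha_r$, for which $\langle a_{rt},\omega\rangle=0$, or for which $r$ is live and $\langle a_{rt},\omega\rangle=m_*$, are linearly independent.*

Under Assumptions 1 and 2, the objective decreases to a finite limit $\mathcal L_\infty$. Write $\Delta_k=\mathcal L(x(k))-\mathcal L_\infty$.

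**Theorem 1 (Norm Growth and Directional Convergence).** *Suppose Assumptions 1–3 hold and $W(k)$ is unbounded. Then $\tau_k\to\infty$, and there is $W^\infty\ne0$ such that*
$$\lim_{k\to\infty}\frac{W(k)}{\log\tau_k}=W^\infty,\qquad \Delta_k=\tau_k^{-1+o(1)} .$$

With the schedule of Lemma 1, the stepsize therefore decays only polylogarithmically, and $\log\tau_k\sim\log k$.

**Remark 1.** If $W(k)$ is bounded and $p\ge2$, then $\mathcal D_k\ge c\eta_k\|\nabla\mathcal L\|^2$, because $\nabla\psi$ is locally Lipschitz. A bounded run with $\tau_k\to\infty$ thus has a stationary limit point.

**Theorem 2 (Max-Margin Token Selection).** *In the setting of Theorem 1, there is a limit point $\zeta^*$ of the states with the following properties. The margins $m_{rt}=\langle a_{rt},W^\infty\rangle$ are nonnegative, and $\mathcal O_r=\{t:m_{rt}=0\}$ contains $\operatorname{supp}s^*_r$.*

1. *There are multipliers such that $\nabla\psi(W^\infty)=\sum_{r}\sum_{t\neq\alpha_r}\lambda_{rt}a_{rt}$, with $\lambda_{rt}=0$ whenever $m_{rt}>1$. If $c^*_{rt}\ne0$, then $m_{rt}\ge1$ and $\lambda_{rt}c^*_{rt}\ge0$.*
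2. *Suppose $\zeta^*$ is strict. Call token $t$ of a live row $r$ **pinned** if $m_{rt}=1$ and its score exceeds that of $\alpha_r$. Then $W^\infty$ is the unique solution of (DeepSVM) with the constraints of pinned tokens imposed as equalities. In particular, if no token is pinned,*
$$\lim_{k\to\infty}\frac{W^{lh}(k)}{\log\tau_k}=W^{lh}_{\rm mm}\qquad\text{for every layer }l\text{ and head }h .$$

The absence of pinned tokens is the local optimality condition of the one-layer theory: support tokens score below the selected ones. It holds whenever $\zeta^*$ is a local minimizer of $F$. Some heads may have $W^{lh}_{\rm mm}=0$, and these grow as $o(\log\tau_k)$.

**Remark 2.** Theorem 1 uses only the form (2) with analytic $A$ and $F$. The same is true of Theorem 2 when all rows are live. Consider one layer with one query per sample and any fixed analytic prediction head. For $p\ge2$ and $d\ge\max\{n,T-1\}$, Lemma 2 gives Assumption 3 on every run, for almost every dataset. For $p=2$, (DeepSVM) is then the multi-token SVM proposed by Tarzanagh et al. (2023b).

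Both theorems rest on the following estimate from Lemma 4:
$$\langle-\nabla_W\mathcal L,W\rangle=\Delta\log(1/\Delta)+\text{error}.$$
It says that $\log(1/\Delta)$ behaves like a homogeneous function of degree one, although the network is not homogeneous. After a change of variables, the excess loss and all attention weights are simultaneously monomials, up to nonvanishing factors. The estimate is Euler's identity for these monomials. It makes $\|W\|_p/\log(1/\Delta)$ almost monotone along the run.

**Example 1.** Assumption 3 cannot be removed for models of the form (2). Take one row with logits $(\theta w,0)$, so that $s=1/(1+e^{-\theta w})$, and let $F=(s-3/4)^2+\theta^2$. Run GD with the schedule of Lemma 1 from a loss below $1/16$.

The only stationary point is the origin, with loss $1/16$, so $w$ is unbounded by Remark 1. The product $\theta w$ stays in a compact subset of $(0,\infty)$. Suppose the conclusion of Theorem 1 held. Then $|w|\to\infty$, and the gradient would tend to zero along a subsequence, on which $s\to3/4$. Hence $\mathcal L_\infty=0$ and $\Delta_k\ge\theta(k)^2\ge c/\log^2\tau_k$, a contradiction.

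### 3.2 Optimizing Attention in Generic Transformers

We now freeze all weights other than $W$ and specialize (1) as follows.

- The normalization is the identity or $x\mapsto x/\sqrt{\|x\|^2/d+\epsilon_0}$, with $\epsilon_0>0$.
- The MLP block is $\Phi_l(Y)=Y+\chi_l(Y)U^l$, where $\chi_l$ is any analytic map acting row by row.
- The objective is $\frac1n\sum_i\varphi(y_i\langle v,X_i^L\rangle)$. Here $y_i\in\{\pm1\}$, $v\in\mathbb R^{T\times d}$, and $\varphi$ is analytic with $\varphi'<0$.

**Theorem 3 (Generic Transformers).** *Let $p\ge2$ and $d\ge2nLHT^2$, and suppose the $nT$ input tokens are linearly independent. For almost every choice of $(V^{lh})$, $(U^l)$, and $v$, there is $\mathcal L_1>\inf\mathcal L$ such that the following hold for every initialization and all admissible stepsizes.*

1. *Assumptions 1 and 3 hold. If $W(k)$ is unbounded, the attention maps converge to a strict state $s^*$, which lies in a finite set independent of the run. Thus Theorems 1 and 2 apply, with all rows live and $\mathcal O_r=\operatorname{supp}s_r^*$.*
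2. *If $W(k)$ is unbounded and the loss ever falls below $\mathcal L_1$, then $s^*$ minimizes $F$ over $\mathcal P$, $W(k)/\log\tau_k\to W_{\rm mm}$, and*
$$D_\psi\Big(\frac{W(k)}{\|W(k)\|_p},\frac{W_{\rm mm}}{\|W_{\rm mm}\|_p}\Big)=O\Big(\frac{\log\log\tau_k}{\log\tau_k}\Big).$$
3. *If $\mathcal L$ does not attain its infimum, then every run with $\tau_k\to\infty$ that falls below $\mathcal L_1$ is unbounded. The infimum is not attained when $\chi_L=0$.*

For comparison, the local one-layer bound of Julistiono et al. (2026) at $p=2$ is $O((\log\log k)^2/\log k)$.

## 4 Conclusion and Future Work

The SVM description of attention survives depth, multiple heads, nonlinear MLPs, soft token mixtures, and arbitrary initialization. Several questions remain open. We have not shown that pinned tokens arise only from a null set of initializations. The additional hypothesis for $p<2$ may be avoidable. The width in Theorem 3 is large, and the constants from resolution of singularities are not explicit. Factorized key-query matrices and unbounded value or decoder weights are not covered.

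## Appendix A. Auxiliary Lemmas

### A.1 Additional Notations

Let $B$ be an open ball containing every $\theta(k)$. At a point $(W,\theta)$ with $\theta\in B$, write
$$R=\|W\|_p,\quad \bar R=2+R,\quad \omega=\frac WR,\quad G=\|g\|+\frac{\|\nabla_\theta\mathcal L\|}{\bar R},$$
$$\Delta=\mathcal L-\mathcal L_\infty,\quad u=\log\frac1\Delta,\quad \nu=\frac Ru .$$
Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the model and the run, but not on $k$. We often drop $k$ and mark the next iterate by $+$.

### A.2 Lemmas for Analyzing the Objective and Its Gradient

**Lemma 3.** *Let $\zeta$ be the state generated by $(W,\theta)$. Then $\sum_tg_{rt}=0$ for each $r$, and*
$$-\nabla_W\mathcal L=\sum_{r,t}g_{rt}A_{rt}(\zeta),\qquad\langle-\nabla_W\mathcal L,W\rangle=\sum_{r,t}g_{rt}\log s_{rt}.\tag{3}$$
*For every direction $\dot\zeta=(\dot s,\dot\theta)$ with $\sum_t\dot s_{rt}=0$ for each $r$,*
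$$\Big|dF(\zeta)\dot\zeta+\sum_{r,t}g_{rt}\frac{\dot s_{rt}}{s_{rt}}\Big|\le\|\nabla_\theta\mathcal L\|\,\|\dot\theta\|+CR\|g\|\,\|\dot\zeta\|.\tag{4}$$
*Fix a state $\zeta^*$, and let $\epsilon(s)$ be the total mass that $s$ gives to the tokens suppressed by $s^*$ in live rows. For $\zeta$ near $\zeta^*$ and $t\ne\alpha_r$,*
$$-g_{rt}=s_{rt}\big(c_{rt}(\zeta)+O(\bar R\|g\|)\big),\qquad c_{rt}(\zeta)=O(\epsilon(s))\ \text{ if }r\text{ is idle}.\tag{5}$$

*Proof.* Adding a constant to the biases of one row changes nothing, so the row sums of $g$ vanish. The first identity in (3) is the chain rule. The second follows because $\log s_{rt}-\langle A_{rt},W\rangle$ does not depend on $t$.

Now fix $W$. For any state $\zeta'$ with positive attention weights, set $b_{rt}(\zeta')=\log s'_{rt}-\langle A_{rt}(\zeta'),W\rangle$. By induction over layers, the network with these biases has attention $s'$. Therefore
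$$F(\zeta')=\mathcal L(W,\theta',b(\zeta')).$$
At $\zeta'=\zeta$, the biases are constant in each row, so the derivatives of $\mathcal L$ there equal those at $b=0$. Differentiating gives
$$dF(\zeta)\dot\zeta=\langle\nabla_\theta\mathcal L,\dot\theta\rangle-\sum_{r,t}g_{rt}\Big(\frac{\dot s_{rt}}{s_{rt}}-\langle dA_{rt}(\zeta)\dot\zeta,W\rangle\Big).$$
Since $dA_{rt}$ is bounded on $\mathcal P\times\bar B$, this proves (4).

Apply (4) to the direction that moves mass from $\alpha_r$ to $t$ in row $r$. Since $s_{r\alpha_r}$ is bounded below near $\zeta^*$, this gives the first part of (5).

For the second part, move the mass counted by $\epsilon(s)$ to the tokens $\alpha_r$, and call the result $s'$. When the live rows are those of $s'$, induction on $l$ shows that the features of $X_i^l$ at positions in $P_i^l$ do not depend on the idle rows. Hence $c_{rt}(s',\theta)=0$ for idle $r$. The claim follows because $c_{rt}$ is Lipschitz. ∎

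We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1988, Theorem 4.4, applied to the product of the functions).

> Let $f_1,\dots,f_J$ be analytic functions on $\mathbb R^D$, none identically zero, and let $K$ be compact. There are finitely many analytic maps $\pi$, each defined near a closed cube $Q\subset\mathbb R^D$ centered at $0$, such that the sets $\pi(Q)$ cover $K$. On each cube, every $f_i\circ\pi$ is a monomial times an analytic function $U$ without zeros.

Such coordinates exist around every point of a compact set mapping onto $K$. We may therefore shrink the cubes before choosing a finite cover. We arrange that $|\xi_j|\le1$ and $|\xi_j\partial_jU/U|\le1/2$ on each cube.

**Lemma 4 (Approximate Euler Identity).** *There are $\kappa\in(0,1)$ and $C,C_0,\Delta_0>0$ such that, at every point with $\theta\in B$ and $0<\Delta\le\Delta_0$,*
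$$\big|\langle-\nabla_W\mathcal L,W\rangle-\Delta u\big|\le C(G+\Delta)\log\bar R,\tag{6}$$
$$\Delta\le CG(1+\bar R\Delta^\kappa),\tag{7}$$
$$\Delta\le CG\bar R\Delta^\kappa\qquad\text{if }u\ge C_0\bar R.\tag{8}$$

*Proof.* We may assume $F\not\equiv\mathcal L_\infty$. Resolve $F-\mathcal L_\infty$ and all the coordinates $s_{rt}$ on the affine hull of $K=\mathcal P\times\bar B$. In one of finitely many charts, the current state is $\zeta=\pi(\xi)$, and
$$\Delta=\xi^{E^0}U_0(\xi),\qquad s_{rt}=\xi^{E^{rt}}U_{rt}(\xi),$$
with nonnegative integer exponent vectors. These quantities are positive. Thus any coordinate with $\xi_j=0$ has all its exponents zero and can be ignored.

Apply (4) to $\dot\zeta=\xi_j\partial_j\pi(\xi)$, which has norm $O(|\xi_j|)$. In this direction, $\dot s_{rt}/s_{rt}=E_j^{rt}+O(|\xi_j|)$. Hence
$$\Delta(E^0_j+\varepsilon_j)+\sum_{r,t}g_{rt}E^{rt}_j=O(\bar RG|\xi_j|),\qquad|\varepsilon_j|\le\min\{\tfrac12,C|\xi_j|\}.\tag{9}$$

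*Proof of (6).* Put $w_j=\log(1/|\xi_j|)$ and $I=\{j:0<|\xi_j|\le\bar R^{-2}\}$. Then
$$u=\sum_{j\in I}E^0_jw_j+O(\log\bar R),\qquad-\log s_{rt}=\sum_{j\in I}E_j^{rt}w_j+O(\log\bar R).$$
For $j\in I$, we have $|\xi_j|w_j\le|\xi_j|^{1/2}\le1/\bar R$. Multiply (9) by $w_j$ and sum over $I$. This gives
$$\Delta u-\sum_{r,t}g_{rt}\log s_{rt}=O((G+\Delta)\log\bar R),$$
which is (6) by (3).

*Proof of (7).* Let $\bar E\ge1$ bound $\sum_jE_j^0$ over all charts, and put $\kappa=1/(2\bar E)$. If $\Delta$ is small, then $E^0\ne0$, and some $j$ with $E_j^0\ge1$ satisfies $|\xi_j|\le C\Delta^{1/\bar E}$. Apply (9) to this $j$.

*Proof of (8).* All logits are $O(R)$, so $-\log s_{rt}=O(\bar R)$. Hence $w_j=O(\bar R)$ whenever some $E_j^{rt}$ is nonzero. If $u\ge C_0\bar R$ with $C_0$ large, the remaining coordinates contribute at least $u/2$ to $\sum_jE_j^0w_j=u+O(1)$. One of them has $E_j^0\ge1$ and $|\xi_j|\le\Delta^\kappa$. For this $j$, the sum in (9) vanishes, and (8) follows. ∎

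### A.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Each coordinate of $\delta x=x^+-x$ has the sign of the corresponding coordinate of $-\nabla\mathcal L$, and vanishes with it. At a fixed point $x$, therefore, $\mathcal D\ge c\|\delta x\|$. As $\eta\to0$, we have $\delta x\to0$, and the Taylor remainder is $O(\|\delta x\|^2)$. This proves the first claim.

The softmax has bounded derivatives. By induction over layers, the first two derivatives of $s$ and $\mathcal L$ with respect to $x$ are $O(\bar R^{c_0})$ for some $c_0$, uniformly for bounded $\theta$.

Suppose $\eta\|\nabla\mathcal L\|\le1/2$. In both stated cases, the derivative of $(\nabla\psi)^{-1}$ along the step is $O(\bar R)$. Thus $\|\delta x\|\le C\eta\bar R^{c_0+1}$ and $\|\delta x\|^2\le C\eta\bar R\mathcal D$. When the first bound is small, the Taylor remainder is at most $C\eta\bar R^{c_0+1}\mathcal D$. Take $c_*=c_0+2$ and $\eta_*$ small. ∎

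*Proof of Lemma 2.* In case 1, the map $g\mapsto\sum g_{rt}A_{rt}$ is injective on arrays with zero row sums at every limit point. Compactness and (3) give the bound.

In case 2, suppose the bound fails. Along a subsequence, $\|\nabla_W\mathcal L\|=o(\|g\|)$, $g/\|g\|\to\bar g\ne0$, and $(\zeta,W/R)\to(\zeta^*,\omega)$. Then $s_{rt}=\exp(-(\langle a_{rt},\omega\rangle+o(1))R)$.

Whenever $\langle a_{rt},\omega\rangle>0$, (5) gives $-g_{rt}=s_{rt}c_{rt}+o(\|g\|)$. Strictness therefore implies $\epsilon(s)=O(\|g\|)$. Moreover, $s_{rt}c_{rt}=o(\epsilon(s))$ for tokens of live rows with margin above $m_*$, and for tokens of idle rows with positive margin. So $\bar g$ vanishes on these tokens.

By (3), $\sum_r\sum_{t\neq\alpha_r}\bar g_{rt}a_{rt}=0$. Independence and the zero row sums now give $\bar g=0$, a contradiction. ∎

### A.4 Lemmas for Analyzing Mirror Descent

In this subsection and Appendices B and C, the hypotheses of Theorem 1 hold. The gradient never vanishes and $\Delta_k>0$ for all $k$, since otherwise the iterates would stop. Thus $u_k\uparrow\infty$.

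**Lemma 5 (Geometry of One Step).** *There is $R_0\ge2$ such that, for all large $k$ with $R\ge R_0$, there are $N,\sigma>0$ and $\beta\in[0,\pi]$ satisfying*
$$\mathcal D=\sigma N,\qquad\eta N=(p-1)R^{p-2}\sigma\,(1+O(1/R)),\tag{10}$$
$$G\le CN,\qquad\|\nabla_\theta\mathcal L\|\le CRN\sin\beta,\tag{11}$$
$$-\nabla_W\mathcal L=N\big(\cos\beta\,\nabla\psi(\omega)+O(\sin\beta+1/R)\big),\tag{12}$$
$$\langle-\nabla_W\mathcal L,W\rangle=N(R\cos\beta+O(1)),\tag{13}$$
$$R^+-R=\sigma(\cos\beta+O(1/R)).\tag{14}$$

Here $N$ is the gradient norm in the mirror metric, $\sigma$ is the step length, and $\beta$ is the angle to the radial direction.

*Proof.* Let $\delta W=W^+-W$. The mean value theorem gives a point $\tilde W$, entrywise between $W$ and $W^+$, such that
$$\nabla\psi(W^+)-\nabla\psi(W)=(p-1)|\tilde W|^{p-2}\,\delta W\qquad\text{entrywise}.$$
For $p<2$, Assumption 3 ensures that no entry crosses zero when $R_0$ is large.

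Put $\tilde R=\|\tilde W\|_p=R+O(1)$ and $\tilde\omega=\tilde W/\tilde R$. Let $M$ be entrywise multiplication by $|\tilde\omega|^{p/2-1}$. Then
$$\|M\|\le C,\qquad\|\nabla\psi(\tilde\omega)-\nabla\psi(\omega)\|\le C/R,$$
again using Assumption 3 if $p<2$. The vector $e=M\tilde\omega$ has Euclidean norm one, and $Me=\nabla\psi(\tilde\omega)$. Define
$$\bar\eta=\frac{\eta\tilde R^{2-p}}{p-1},\qquad f=\frac{M\delta W}{\bar\eta},\qquad N^2=\|f\|^2+\frac\eta{\bar\eta}\|\nabla_\theta\mathcal L\|^2,$$
$$\sigma=\bar\eta N,\qquad\cos\beta=\frac{\langle f,e\rangle}N .$$

The update rule says that $-\nabla_W\mathcal L=Mf$. Hence $\mathcal D=\bar\eta N^2$, which gives (10). Next,
$$N^2\sin^2\beta=\|f-N\cos\beta\,e\|^2+\frac{\eta}{\bar\eta}\|\nabla_\theta\mathcal L\|^2 .$$
Together with Assumption 3, this gives (11) and (12). Equation (13) follows from $\langle Mf,\tilde W\rangle=\tilde RN\cos\beta$ and $\|\tilde W-W\|_p\le1$.

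Finally, each coordinate of $\nabla\psi$ is monotone. So $\psi(W^+)-\psi(W)$ differs from $\langle\nabla\psi(\tilde W),\delta W\rangle=\tilde R^{p-1}\sigma\cos\beta$ by at most
$$\langle\nabla\psi(W^+)-\nabla\psi(W),\delta W\rangle=(p-1)\tilde R^{p-2}\|M\delta W\|^2\le CR^{p-2}\sigma .$$
Here we used $\|M\delta W\|\le\min\{C,\sigma\}$. Since $\psi(W^+)-\psi(W)=(R+O(1))^{p-1}(R^+-R)$, equation (14) follows. ∎

Put
$$q=\frac N\Delta,\qquad\mu=\frac{u^+-u}{u^+},\qquad\Gamma=\nu+4u^{-1/2}.$$
Assumption 2 and (10) give
$$\sigma q\le\Big(1+\frac1R\Big)\frac{\Delta-\Delta^+}\Delta\le\Big(1+\frac1R\Big)(u^+-u).\tag{15}$$

**Lemma 6 (Margin Monotonicity).** *The sequence $\nu_k$ converges to some $\nu_\infty\in(0,\infty)$. For all large $k$,*
$$q\ge c,\qquad\nu\cos\beta=\frac1q+O\Big(\frac{\log u}u\Big),\tag{16}$$
$$\Gamma-\Gamma^+\ge\mu\big(\nu\sin^2\beta+u^{-1/2}\big).\tag{17}$$
*Moreover, $u_{k+1}/u_k\to1$, $\sum_k\mu_k=\infty$, and $\sum_k\mu_k\sin^2\beta_k<\infty$.*

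*Proof.* **Upper bound on the norm.** At a late step with $R\ge R_0$, (7) and (11) give $1/q\le C(1+R\Delta^\kappa)$. Combine this with (14), (15), and
$$\kappa\Delta^{\kappa-1}(\Delta-\Delta^+)\le\Delta^\kappa-(\Delta^+)^\kappa .$$
For $\hat R=\max\{R,R_0+1\}$, we obtain
$$\hat R^+\le\hat R\,\big(1+C(\Delta^\kappa-(\Delta^+)^\kappa)\big)+C(u^+-u).\tag{18}$$
This also holds if $R<R_0$, because then $\hat R^+=\hat R$. The multiplicative factors have a finite product, so $R\le Cu$. Consequently $R\Delta^\kappa\to0$, and $q\ge c$ at late steps with $R\ge R_0$.

**Monotonicity.** At these steps, (6), (11), and (13) give
$$Rq\cos\beta=u+O(q\log R).$$
This implies the second part of (16), and also $1/(qR)=O(1/u)$. Substituting into (14) and then using (15), we get
$$R^+-R=\sigma q\Big(\nu\cos^2\beta+O\Big(\frac{\log u}u\Big)\Big)\le(u^+-u)\Big(\nu\cos^2\beta+C\frac{\log u}u\Big).$$
Therefore
$$\nu^+-\nu=\frac{R^+-R-\nu(u^+-u)}{u^+}\le\mu\Big(-\nu\sin^2\beta+C\frac{\log u}u\Big).$$
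Since $u^{-1/2}-(u^+)^{-1/2}\ge\mu u^{-1/2}/2$, inequality (17) follows at these steps.

**The limit is positive.** The quantity $\hat R/u+4u^{-1/2}$ is eventually nonincreasing. If $R\ge R_0$, it is the maximum of two quantities that do not increase. If $R<R_0$, then $\hat R^+=\hat R$. Hence $\nu_k$ has a limit $\nu_\infty\ge0$.

Suppose $\nu_\infty=0$. Then (8) applies at all late steps, so (18) holds without its last term. This bounds $R_k$, a contradiction.

Thus $R_k\sim\nu_\infty u_k\to\infty$, and the estimates above hold for all large $k$. Since $|R^+-R|\le1$, we have $u^+/u\to1$. The product of the factors $1-\mu_k=u_k/u_{k+1}$ tends to zero, so $\sum\mu_k=\infty$. Summing (17) proves the last claim. ∎

## Appendix B. Proof of Theorem 1

We use the following inequality (Kurdyka, 1998, Theorem 1).

> Let $f>0$ be a $C^1$ function on a bounded open set, definable in an o-minimal structure. There are $\varepsilon>0$ and a positive, strictly increasing, definable $C^1$ function $\Psi$ such that $\Psi'(f)\|\nabla f\|\ge1$ wherever $f<\varepsilon$.

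After decreasing $\varepsilon$, we may take $\Psi$ concave. Indeed, $\Psi'$ is monotone near zero. If it is nondecreasing, it is bounded there, and a linear function can replace $\Psi$.

**Directional convergence.** Regard $\Gamma$ as a function of $(W,\theta)$. Then
$$u\nabla_W\Gamma=\nabla\psi(\omega)+(\nu+2u^{-1/2})\frac{\nabla_W\mathcal L}\Delta,\qquad u\nabla_\theta\Gamma=(\nu+2u^{-1/2})\frac{\nabla_\theta\mathcal L}\Delta .$$
At late iterates, we have
$$R\|\nabla_W\Gamma\|\le Cq(\sin\beta+u^{-1/2}),\qquad|\langle W,\nabla_W\Gamma\rangle|\le Cqu^{-1/2},\qquad\|\nabla_\theta\Gamma\|\le Cq\sin\beta .$$
The first bound follows from (12) and (16). The second follows from (6), (11), and $q\ge c$. The third follows from (11).

Define
$$\tilde\Gamma(\omega',\rho,\theta)=\Gamma(\rho^{-4}\omega',\theta)-\nu_\infty$$
on the bounded open set where $\frac12<\|\omega'\|_p<2$, $0<\rho<1$, $\theta\in B$, $0<\Delta<1$, and $\tilde\Gamma>0$. By (2), this $C^1$ function is built from arithmetic operations, exponentials, logarithms, and analytic functions restricted to compact boxes. It is therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries et al., 1994).

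By (17), $\Gamma_k$ decreases strictly to $\nu_\infty$. So the points $(\omega,R^{-1/4},\theta)$ lie in this set for large $k$. At these points, the three bounds above give
$$\|\nabla\tilde\Gamma\|\le Cq(\sin\beta+u^{-1/4}).$$
Concavity, (17), and (15) now yield
$$\Psi(\Gamma-\nu_\infty)-\Psi(\Gamma^+-\nu_\infty)\ge\frac{\Gamma-\Gamma^+}{\|\nabla\tilde\Gamma\|}\ge c\,\frac\mu q(\sin\beta+u^{-1/4})\ge c\,\frac\sigma R(\sin\beta+u^{-1/4}).$$
Thus the right-hand side is summable over $k$.

By (10), (12), and (14), the radial terms cancel in the following increment:
$$\nabla\psi(\omega^+)-\nabla\psi(\omega)=\frac{-\eta\nabla_W\mathcal L-((R^+)^{p-1}-R^{p-1})\nabla\psi(\omega)}{(R^+)^{p-1}}=O\Big(\frac\sigma R\Big(\sin\beta+\frac1R\Big)\Big).$$
Hence $\nabla\psi(\omega_k)$ converges, and $\omega_k$ converges to some $\omega_\infty$. It follows that
$$W(k)/u_k\to W^\infty:=\nu_\infty\omega_\infty\neq0.$$

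**The time scale.** It remains to show that $u_k\sim\log\tau_k$. By (10), $\eta$ is within constant factors of $u^{p-2}\sigma/(q\Delta)$. Using (15) and $q\ge c$,
$$\eta\le Cu^p\,\frac{\Delta-\Delta^+}{\Delta^2}\le Cu^p\Big(\frac1{\Delta^+}-\frac1\Delta\Big).$$
Thus $\tau_k\le Cu_k^pe^{u_k}$.

For the lower bound, fix $\varepsilon\in(0,1)$. Let $k'$ be the first index with $u_{k'}\ge(1-\varepsilon)u_k$. By Lemma 6, $R_k-R_{k'}=(\varepsilon\nu_\infty+o(1))u_k$. Hence (14) gives
$$\sum_{k'\le j<k}\sigma_j\ge c\varepsilon u_k .$$
In this range, $\sigma_j\le Cu_k\mu_j$. Since $\sum\mu_j\sin^2\beta_j$ converges, the steps with $\sin^2\beta_j\ge1/2$ contribute only $o(u_k)$.

At the other steps, (16) gives $q_j\le C$, so $\eta_j\ge cu_k^{-1}\sigma_je^{(1-\varepsilon)u_k}$. Therefore $\tau_k\ge c\varepsilon e^{(1-\varepsilon)u_k}$ for large $k$. Letting $\varepsilon\to0$ completes the proof. ∎

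## Appendix C. Proof of Theorem 2

By Lemma 6, there is a subsequence on which $\sin\beta\to0$. On it, (16) gives $\cos\beta\to1$ and $q\to1/\nu_\infty$. Thus $\|g\|=O(\Delta)$ by (11).

Pass to a further subsequence on which $\zeta\to\zeta^*$ and $g/\Delta\to\bar g$. Put $\lambda_{rt}=-\nu_\infty^p\bar g_{rt}$. By (3) and (12),
$$\sum_{r,t}\bar g_{rt}A_{rt}(\zeta^*)=\frac{\nabla\psi(\omega_\infty)}{\nu_\infty}.$$
The row sums of $\bar g$ vanish, so $\nabla\psi(W^\infty)=\sum_r\sum_{t\ne\alpha_r}\lambda_{rt}a_{rt}$.

Since $\log(s_{r\alpha_r}/s_{rt})=(m_{rt}+o(1))u$, we have
$$s_{rt}=\Delta^{m_{rt}+o(1)}.\tag{19}$$
Hence $m_{rt}\ge0$, with equality when $s^*_{rt}>0$. By (5),
$$\lambda_{rt}=\nu_\infty^p\lim\frac{s_{rt}}\Delta\big(c_{rt}(\zeta)+O(u\Delta)\big).\tag{20}$$

**Part 1.** If $m_{rt}>1$, then (19) and (20) give $\lambda_{rt}=0$. If $c^*_{rt}\ne0$, then (20) shows that $s_{rt}/\Delta\to\lambda_{rt}/(\nu_\infty^pc^*_{rt})$. This limit is finite and nonnegative, so $m_{rt}\ge1$ and $\lambda_{rt}c^*_{rt}\ge0$.

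**Part 2.** Let $\zeta^*$ be strict. Every suppressed token of a live row has $c^*_{rt}\ne0$. For these tokens, $m_{rt}\ge1$ and $s_{rt}=O(\Delta)$. Thus $W^\infty$ is feasible, $\mathcal O_r=\operatorname{supp}s_r^*$ in live rows, and $\epsilon(s)=O(\Delta)$.

In an idle row, (5) now gives $g_{rt}/\Delta=O(us_{rt})$. By (19), this tends to zero if $t\notin\mathcal O_r$. So all nonzero multipliers belong to constraints of (DeepSVM).

On an inequality constraint, a nonzero multiplier requires $m_{rt}=1$, and it is positive unless the token is pinned. These are the KKT conditions for minimizing $\psi$ with the pinned constraints imposed as equalities. The problem is convex and $\psi$ is strictly convex, so $W^\infty$ is its unique solution. ∎

## Appendix D. Proof of Theorem 3

We use parametric transversality (Guillemin and Pollack, 1974, Section 2.3).

> If a smooth map $(z,v)\mapsto \mathcal H(z,v)\in\mathbb R^J$ is a submersion, then $0$ is a regular value of $\mathcal H(\cdot,v)$ for almost every $v$. In particular, if $z$ ranges over a manifold of dimension less than $J$, then $\mathcal H(\cdot,v)$ has no zeros for almost every $v$.

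**Lemma 7.** *Let $\mathcal M$ be a manifold of dimension less than $d$. Let $x:\mathcal M\to\mathbb R^{J\times d}$ and $b:\mathcal M\to\mathbb R^{J\times d'}$ be smooth, with no common zero. Then, for almost every $U\in\mathbb R^{d'\times d}$, the map $x+bU$ has no zero.*

*Proof.* At a zero of $x+bU$, some row $b_j$ is nonzero. On the open set where $b_j\ne0$, the map $(z,U)\mapsto x_j(z)+b_j(z)U\in\mathbb R^d$ is a submersion. Apply transversality for each $j$. ∎

**Step 1: Independent features.** Stack the features of all samples into an $nT\times d$ matrix. View it as a function of $s$ in the affine hull $\mathcal A$ of $\mathcal P$, where $\dim\mathcal A=nLHT(T-1)$.

Every attention or MLP sublayer has the form $X\mapsto X+\mathcal B(s)U$, where $\mathcal B$ does not depend on $U$. For attention, $\mathcal B=[S^{l1}Z^l,\dots,S^{lH}Z^l]$, the matrices $S^{lh}$ are block diagonal over samples, and $U$ stacks the value matrices.

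We claim that, for almost all weights, the output of each sublayer has two properties at every $s\in\mathcal A$:

- Its rows are linearly independent.
- Its derivative is nonzero in every tangent direction $\dot s$ that changes an attention matrix used so far.

Both hold for the input. We proceed by induction and Fubini's theorem.

For the first property, apply Lemma 7 on $\mathcal A\times\{w\in\mathbb R^{nT}:\|w\|=1\}$, with $x=w^\top X\neq0$ and $b=w^\top \mathcal B$.

For the second, apply it on the manifold of relevant pairs $(s,\dot s)$ with $\|\dot s\|=1$, taking $x=dX\,\dot s$ and $b=d\mathcal B\,\dot s$. If $\dot s$ changes an earlier layer, then $x\ne0$. Otherwise the sublayer is an attention layer, and $b=[\dot S^{lh}Z^l]_h$. This is nonzero, because normalization rescales rows by positive numbers and so $Z^l$ has independent rows. Both manifolds have dimension less than $d$, which proves the claim.

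Lemma 2 now gives Assumption 3 on every run. Independence also lets us choose the $W^{lh}$, layer by layer, to realize any positive $s\in\mathcal P$. Hence $\inf\mathcal L=\min_{\mathcal P}F$.

**Step 2: Critical attention patterns.** Call $s\in\mathcal P$ *critical* if $dF(s)$ vanishes along the smallest face containing $s$. Let $\mathcal C$ be the set of critical points.

Let $s_i$ collect the rows of sample $i$, and put $o_i(s_i)=\langle v,X_i^L(s_i)\rangle$. By Step 1, the differential of $s_i\mapsto X_i^L$ is injective. Therefore $v\mapsto do_i(s_i)$ is surjective.

Fix a face of the attention polytope of sample $i$. By transversality, for almost every $v$, the critical points of $o_i$ on the affine hull of this face are nondegenerate. Only finitely many of them lie in the face.

Now append one more equation, asking that $do_i$ also vanish in a direction that moves mass to a token excluded by the face. The resulting map is still a submersion, and it has more equations than the face has dimensions. For almost every $v$, it has no zeros.

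The differential of $F$ in $s_i$ is a nonzero multiple of $do_i$. Hence $\mathcal C$ is finite, its points are strict, and at each of them the Hessian of $F$ along the face is nonsingular. Almost every $v$ has no zero row, so all attention rows are live. Let $\mathcal L_1$ be the smallest value of $F$ on $\mathcal C$ that exceeds $\min_{\mathcal P}F$.

**Step 3: Convergence of attention.** Suppose $W(k)$ is unbounded, so that Lemmas 5 and 6 apply.

Fix $s'\notin\mathcal C$. Choose a direction along its face on which $dF(s')\ne0$. By (4) and (11), $N\ge c/R$ whenever $s$ lies in a small ball around $s'$. At such a step, (10) gives
$$\eta\|\nabla\mathcal L\|\le CR^{p-2}\mathcal D/N\le Cu^p(\Delta-\Delta^+)\le C\big(\sqrt\Delta-\sqrt{\Delta^+}\big).$$
At any late step, $\eta\le1$ gives $(\eta\|\nabla\mathcal L\|)^2\le C\eta N^2\le Cu^p\Delta$.

Consequently, $\nabla\psi(W)$ moves by $O(\Delta_k^{1/4})$ during step $k$. The same bound holds over any sequence of consecutive steps from time $k$ that all start in the ball. For $p\ge2$, the map $(\nabla\psi)^{-1}$ is Hölder continuous. The derivative of $s$ with respect to $W$ is $O(\bar R^{c_0})$, and $R=O(u)$. So in both cases the displacement of $s$ tends to zero as $k\to\infty$.

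If $s'$ were a limit point, a late visit close to it would keep the run inside the ball forever. Then $W(k)$ would be bounded, a contradiction. Thus all limit points lie in the finite set $\mathcal C$. Since $s(k+1)-s(k)\to0$, the sequence converges to some $s^*\in\mathcal C$. This proves part 1.

**Step 4: The rate.** Suppose also that the loss falls below $\mathcal L_1$. Then $s^*$ minimizes $F$. Strictness gives $c^*_{rt}>0$ for every suppressed token, and Theorem 2 gives $W^\infty=W_{\rm mm}$.

Write $\sum'$ for a sum over suppressed tokens. Let $s'$ be obtained from $s$ by moving their mass to the tokens $\alpha_r$. Then
$$\Delta=F(s')-F(s^*)+{\sum}'c^*_{rt}s_{rt}+O(\epsilon(s)\|s-s^*\|).\tag{21}$$
The Hessian along the face is positive definite, so $F(s')-F(s^*)$ is comparable to $\|s'-s^*\|^2$. Hence
$$\epsilon(s)=O(\Delta),\qquad\|s-s^*\|=O(\sqrt\Delta).\tag{22}$$

We claim that $1/q\le\nu_\infty+O(1/u)$. It suffices to consider steps with $q\le1/\nu_\infty$, at which $\|g\|=O(\Delta)$. By (4) and (22), the gradient of $F$ along the face is $O(u\Delta)$ at $s'$. Nondegeneracy gives $\|s-s^*\|=O(u\Delta)$. Equations (3), (5), and (21), together with $m_{rt}\ge1$ for suppressed tokens, now yield
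$$\langle-\nabla\mathcal L,W^\infty\rangle={\sum}'c^*_{rt}s_{rt}m_{rt}+O(u\Delta^2)\ge\Delta-O(u^2\Delta^2).$$
In the notation of Lemma 5, the left side equals $\langle f,MW^\infty\rangle$. For $p\ge2$, Hölder's inequality gives $\|MW^\infty\|\le\|W^\infty\|_p=\nu_\infty$. Thus $q\nu_\infty\ge1-O(u^2\Delta)$, which proves the claim.

By (14) and (15), $R^+-R\le(\nu_\infty+O(1/u))(u^+-u)$. Summing gives
$$R\le\nu_\infty u+O(\log u).$$
By (22), $\langle a_{rt},W\rangle=\log(s_{r\alpha_r}/s_{rt})+o(1)$. This is $O(1)$ for retained tokens and at least $u-O(1)$ for suppressed ones. The multipliers of suppressed tokens are nonnegative, and they sum to $\langle\nabla\psi(W^\infty),W^\infty\rangle=\nu_\infty^p$. Therefore $\langle\nabla\psi(W^\infty),W\rangle\ge\nu_\infty^pu-O(1)$, and
$$D_\psi(\omega,\omega_\infty)=1-\langle\nabla\psi(\omega_\infty),\omega\rangle\le1-\frac{\nu_\infty u-O(1)}R=O\Big(\frac{\log u}u\Big).$$
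Since $u_k\sim\log\tau_k$, part 2 follows.

**Step 5: Unboundedness.** Suppose a bounded run has $\tau_k\to\infty$ and falls below $\mathcal L_1$. By Remark 1, it has a stationary limit point. There, $g=0$ by independence, so (4) shows that the attention pattern is critical. Its value is below $\mathcal L_1$, so $\mathcal L$ attains its infimum.

Finally, an attained infimum would give an interior minimizer of $F$, with positive definite Hessian by Step 2. If $\chi_L=0$, each $o_i$ is affine in the attention matrices of the last layer. At an interior critical point, the Hessian of $F$ then vanishes on those directions, so it is not positive definite. This proves part 3. ∎
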